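# Local variance estimation under censoring: an infinite hierarchy of minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of the local variance in the model $Y=m(X)+\sigma(X)\varepsilon$ when censoring permanently hides part of the distribution of $Y$. The functions $m$ and $\sigma$ are Hölder continuous with known exponents at most one, and the design distribution on the unit cube is arbitrary. We show that the rate of convergence is governed by an order $K$, through an explicit exponent $\theta_K$ whose form depends on the parity of $K$.

For Weibull lifetimes examined at $K\ge2$ scheduled visits, the order is the number of visits. Under independent right censoring with short follow-up, it is the order of a Stein-type identity for the observable tail of the error law, and every value $2,3,\dots,\infty$ occurs. In that case a single partitioning estimator attains the rate $n^{-\theta_K}$ for the normalized local variance, without knowing the continuous error and censoring laws. Our lower bounds match up to constants for even or infinite order, and up to $n^{o(1)}$ for odd order. Under right censoring they require a regular error law and exclude one boundary length of follow-up.

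Keywords: local variance, censoring, grouped survival data, partitioning estimation, nearest neighbors, minimax rate.

AMS Subject classification: 62G08, 62G20, 62N01, 62C20.

## 1 Introduction

Let $Y$ be a lifetime or its logarithm, and let $X\in[0,1]^d$ be a vector of covariates with distribution $\mu$. We consider the location–scale model
$$Y=m(X)+\sigma(X)\varepsilon, \tag{1}$$
where $\varepsilon$ is independent of $X$ and has distribution function $F$. We call $\sigma^2$ the local variance. It is proportional to $\mathbf{Var}\{Y|X=x\}$ when $\varepsilon$ has finite variance. If $F$ is unknown, the target is its normalized version
$$\sigma_\circ^2:=\sigma^2\Big/\int\sigma^2\,d\mu .$$
The data are $n$ independent copies of $X$ and of one of two censored versions of $Y$.

* *Scheduled visits.* For fixed $\tau_1<\dots<\tau_K$ one learns only which of the events $\{Y\le\tau_j\}$ occur.
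* *Right censoring with short follow-up.* One observes $T=\min\{Y,C\}$ and $\delta=1_{\{Y\le C\}}$. The support of $C$ may end long before that of $Y$.

In both cases the variance is not identified without a structural assumption such as (1).

A central question about local variance estimation is how much a rough mean costs. Let $m$ and $\sigma$ have Hölder exponents $\alpha$ and $\beta$. For complete data the question goes back to [9]. On a grid the minimax rate is $\max\{n^{-2\alpha/d},n^{-\beta/(2\beta+d)}\}$, see [17, 4]. For random design and $d=1$, [15] improved the first term to $n^{-4\alpha\beta/(4\alpha\beta+2\alpha+\beta)}$ and proved optimality. Constant variance in higher dimensions is treated in [1, 5].

For censored data, Ferrario [6] averages censoring-weighted versions of the product $(Y_i-Y_{i'})(Y_i-Y_{i''})$ of [12, 7], where $i'$ and $i''$ index the first and second nearest neighbors. The rate stated there is the grid rate plus $(\log n/n)^{1/6}$. That paper does not assume (1), but it requires follow-up beyond the largest possible lifetime. In all these results the mean enters through squares or products of two of its increments.

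We show that, when part of the distribution is never seen, the number two is only the first of infinitely many possibilities. Put $\gamma=2+d/\beta$ and $k^*=2\lfloor k/2\rfloor$, and define
$$\theta_k:=\min\left\{\frac1\gamma,\ \frac{k+k^*}{k^*\gamma+d/\alpha}\right\}\quad(k\ge2),\qquad\theta_\infty:=\frac1\gamma=\frac{\beta}{2\beta+d}. \tag{2}$$
For $\alpha,\beta\le1$ and the $L_1(\mu)$ risk we prove the following.

* For Weibull lifetimes with $K\ge2$ visits the minimax exponent is $\theta_K$. Thus the rate for exact lifetimes and known mean is attainable if and only if $K\ge d\beta/(\alpha(2\beta+d))$. For $d=2$, $\beta=1$, $\alpha=1/10$, the exponents for two to five visits are $1/7,\ 5/28,\ 2/9,\ 1/4$.
* Under right censoring each continuous error law has an order $K\in\{2,3,\dots,\infty\}$, determined by its observable tail, and all orders occur. One estimator of $\sigma^2_\circ$ attains $n^{-\theta_K}$ for each law. The exponent is optimal under the regularity conditions of Theorem 5.1, even if the law is known.

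For $d=1$, $\theta_2$ is the exponent of [15]. To our knowledge the exponents strictly between $\theta_2$ and $\theta_\infty$ are new.

Parity enters as follows. For even $K$ we construct a statistic which responds to $\sigma$ and has bias $(m(X_i)-m(X_{i'}))^K$ to leading order. For odd $K$ the corresponding statistic does not respond to $\sigma$. We use instead one with bias $(m(X_i)-m(X_{i'}))^{K-1}(m(X_i)-m(X_{i''}))$, a higher-order relative of the product in [6]. Its first neighbor is exceptionally close and its second lies at the ordinary distance. The matching lower bound needs a prior with arbitrarily many spatial scales.

Several ingredients have precedents. Exceptionally close pairs are used in [14, 15], and are combined with ordinary neighbors in [1, 5] to exploit smoothness above one. Estimating functions orthogonal to higher nuisance derivatives appear in [18, 13, 3]. That normal noise obstructs such orthogonality while other noise permits it was discovered for the partially linear model in [13, 10], and our case $K=\infty$ rests on that idea. Our censoring weights are those of [11], our pilot functionals are of the type used in [16], and moment-matching priors for the mean go back to [17, 15].

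Section 2 contains the definitions and assumptions. Section 3 treats scheduled visits, Section 4 treats right censoring, and Section 5 gives the lower bounds.

## 2 Definitions and Assumptions

The constants $\alpha,\beta\in(0,1]$ and $L\ge2$ are known. Throughout we assume:

**(A1)** The pair $(m,\sigma)$ maps $[0,1]^d$ into $\Theta:=[-L,L]\times[1/L,L]$, and
$$|m(x)-m(x')|\le L\|x-x'\|^\alpha,\qquad|\sigma(x)-\sigma(x')|\le L\|x-x'\|^\beta .$$

The observations satisfy one of the next two conditions.

**(A2)** One observes $(X,Z)$. Given $X=x$, the variable $Z$ takes $K+1\ge3$ values with probability vector $q(m(x),\sigma(x))$. The map $q(u,t)$ is known, smooth and positive near $\Theta$, and injective on $\Theta$. At each point of $\Theta$, each of the systems $\partial_uq,\dots,\partial_u^Kq$ and $\partial_uq,\dots,\partial_u^{K-1}q,\partial_tq$ is linearly independent.

**(A3)** One observes $(X,T,\delta)$, where $C\in(-\infty,\infty]$ is independent of $(X,\varepsilon)$. The functions $F$ and $G(z):=\mathbf P\{C>z\}$ are continuous. For a known $p\in(0,1)$ and $b:=F^{-1}(p)$, we have $G(m(x)+b\sigma(x))\ge1/L$ for all $x$.

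Thus (A3) asks only that follow-up reach the conditional $p$-quantile. The symbols $\lesssim$, $O$ and $o$ are uniform in $\mu,m,\sigma,G$. They may depend on $d,\alpha,\beta,L$ and on $q$ or $(F,p)$. We always take $n$ sufficiently large.

The derivatives of $q$ lie in the $K$-dimensional space of vectors with sum zero. Hence (A2) implies
$$\partial_tq=\sum_{l=1}^Kc_l(u,t)\,\partial_u^lq,\qquad c_l\text{ smooth},\quad c_K\ne0. \tag{3}$$

**Lemma 2.1** *Any $K\ge2$ scheduled visits satisfy (A2) if $\varepsilon$ has density $f(y)=\exp(y-e^y)$, that is, if $e^Y$ is conditionally Weibull. The same holds for logistic errors if $K$ is even.*

**Proof** Use the coordinates $F(y_j)$, where $y_j=(\tau_j-u)/t$. Two of them determine $(u,t)$. Their derivatives are
$$\partial_u^lF(y_j)=(-t)^{-l}f^{(l-1)}(y_j),\qquad\partial_tF(y_j)=-y_jf(y_j)/t. \tag{4}$$
Put $w=e^y$ in the first case and $w=F(y)$ in the second. By induction, $f^{(l)}/f$ is a polynomial in $w$ of exact degree $l$. This gives the first independence. The $(K-1)$-th derivative of $y=\log w$ has no zero, and neither has that of $y=\log(w/(1-w))$ for even $K$. By Rolle's theorem $y$ cannot agree at $K$ points with a polynomial in $w$ of degree at most $K-2$. This gives the second independence. ∎

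Under (A3), define the *order* $K(F,b)$ as the least $K\ge1$ for which there are constants $c_l$ with
$$\mathbf E\,\varepsilon\varphi(\varepsilon)=\sum_{l=1}^Kc_l\,\mathbf E\,\varphi^{(l-1)}(\varepsilon)\qquad\text{for all }\varphi\in C_c^\infty(-\infty,b). \tag{5}$$
If there is none, put $K(F,b)=\infty$. The order is unchanged when an increasing affine map is applied to $\varepsilon$ and $b$. On the whole line, (5) makes the characteristic function the exponential of a polynomial, so $F$ is normal by Marcinkiewicz's theorem. Finite orders above two are therefore an effect of censoring.

**Lemma 2.2** *Let $F$ be continuous with $F(b)>0$.*

*(i) The order $K$ is at least two. If it is finite, $F$ has an analytic density $f$ on $(-\infty,b)$ with*
$$yf=\sum_{l=1}^K(-1)^{l-1}c_lf^{(l-1)}. \tag{6}$$
*Moreover $f,f',f'',\dots$ are linearly independent, and $K(F,b')=K$ for all $b'<b$.*

*(ii) The normal law has order two. The two laws of Lemma 2.1, and all laws bounded below, have infinite order.*

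*(iii) For every $K\ge3$ there is a symmetric unimodal law with order $K$ for $b\le0$ and infinite order for $b>0$. For $K=3$ its density is $\frac32\mathrm{Ai}(|y|)$.*

**Proof** (i) Order one would concentrate the mass below $b$ at a point. For finite $K\ge2$, (5) is (6) in the sense of distributions. The leading coefficient is a nonzero constant, so the solution is analytic. If its derivatives were dependent, $f$ would be a nonzero sum $\sum_iP_i(y)e^{\lambda_iy}$ with polynomials $P_i$. The left side of (6) raises their degrees and the right side does not, a contradiction. Independence makes the coefficients in (6) unique on every subinterval, which gives the last claim.

(ii) The normal case is Stein's identity. For the laws of Lemma 2.1 each $f^{(l)}/f$ is bounded near $-\infty$, which contradicts (6). An analytic density vanishing on a half-line is zero.

(iii) Let $V^K$ be $K^{K-1}$ times a product of independent gamma variables with shapes $1/K,\dots,(K-1)/K$. (This makes $V>0$ a scaled Mittag-Leffler variable.) Then
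$$\mathbf EV^{z+K}=(z+1)\cdots(z+K-1)\,\mathbf EV^z\qquad(\operatorname{Re}z\ge0).$$
Mellin inversion gives $\mathbf EV\varphi(V)=\mathbf E\varphi^{(K-1)}(V)$ for $\varphi\in C_c^\infty(0,\infty)$. So the density $g$ of $V$ solves $(-1)^{K-1}g^{(K-1)}=xg$. It follows that
$$g(x)=\frac1{(K-2)!}\int_x^\infty(z-x)^{K-2}zg(z)\,dz,$$
since the difference is an integrable polynomial. Thus $g$ decreases and $g'(0+)<0$. The density $g(|y|)/2$ solves (6) for $y<0$ and is not analytic at zero. Now apply (i). ∎

Both estimators use the following groups of neighbors. Fix $k\ge2$. In the upper bounds we replace $\alpha$ by $\min\{\alpha,d/(k\gamma)\}$. This preserves $\theta_k$, and preserves (A1) up to a constant. Set
$$s=n^{-\theta_k},\quad h=1/\lfloor s^{-1/\beta}\rfloor,\quad\rho=n^{-1/d},\quad r=(n^2s^\gamma)^{-1/d},\quad a=s^{\alpha/3},\quad J=\lceil3/\alpha\rceil .$$
Substitution gives
$$nh^d\ge s^{-2},\quad n^2h^dr^d\ge s^{-2},\quad\rho^2\le r\le\rho\le h,\quad\rho^{2k\alpha}\le r^{k^*\alpha}\rho^{(k-k^*)\alpha}=s, \tag{7}$$
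$$2k\alpha\le d,\quad J>2k,\quad a^J\le s,\quad h^\beta\lesssim s,\quad h^\alpha+\sqrt{s\log n}=o(a). \tag{8}$$

Partition $[0,1]^d$ into cubic *cells* $A$ of side $h$. Let $n_A$ be the number of observations in $A$, and call $A$ *heavy* if $n_A\ge1/s$. For a heavy cell put
$$w_A=n_A/(nh^d),\qquad s_A=s(1+1/w_A).$$
Write $\sigma_A$ for the value of $\sigma$ at the center of $A$.

Given a fixed group size $N$, split each heavy cell into $\lfloor(n_A/2N)^{1/d}\rfloor^d$ congruent cubes. Their side is $\rho_A\lesssim\rho w_A^{-1/d}$. In each cube arrange the observations, in the order of their indices, into disjoint $N$-tuples, and discard the remainder. Then split each cube into $\lceil\rho_A/r\rceil^d$ congruent subcubes. A tuple is kept, and called a *group*, if its first two members lie in the same subcube. Let $M_A$ be the number of groups in $A$.

**Lemma 2.3** *Given all cell counts, $M_A$ stochastically dominates a binomial variable with mean $\gtrsim s_A^{-2}$, and the conditional mean of $(1+M_A)^{-1/2}$ is $\lesssim s_A$. Moreover*
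$$\mathbf E\sum_A\mu(A)\big(s_A1_{\{A\text{ heavy}\}}+1_{\{A\text{ not heavy}\}}\big)\lesssim s. \tag{9}$$

**Proof** There are at least $n_A/2N$ tuples. Given the cube of every observation, they are kept independently. By the Cauchy–Schwarz inequality each is kept with probability at least $\lceil\rho_A/r\rceil^{-d}$. By (7),
$$\frac{\lceil\rho_A/r\rceil^d}{n_A}\lesssim\frac1{nh^dw_A}+\frac1{n^2h^dr^dw_A^2}\lesssim s_A^2 .$$
A binomial variable $M$ satisfies $\mathbf E(1+M)^{-1}\le1/\mathbf EM$ ([8], Lemma 4.1), which gives the second claim. It also gives $\mathbf E\sum_A\mu(A)/(1+n_A)\le1/(nh^d)$. Now (9) follows from $1/w_A\le2nh^d/(1+n_A)$ on heavy cells and $1\le2/(s(1+n_A))$ on the others. ∎

## 3 Partitioning Estimation via Groups of Neighbors under Scheduled Visits

**Theorem 3.1** *Under (A1) and (A2) there is an estimator with*
$$\mathbf E\int|\widehat\sigma^2-\sigma^2|\,d\mu\lesssim n^{-\theta_K}.$$

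We take $k=K$ and $N=J+2$. The next lemma supplies the statistic to be averaged over groups.

**Lemma 3.2** *For each $(u_0,t_0)\in\Theta$ there is a function $\Psi_{u_0,t_0}$ of $N$ outcomes, continuous in $(u_0,t_0)$, with the following properties. Let $g(u;t)$ be its expectation at independent outcomes with laws $q(u_1,t),\dots,q(u_N,t)$. Then $\partial_tg(u_0,\dots,u_0;t_0)=1$. If $\Delta_0:=\max_i|u_i-u_0|$ is small and $\Delta:=\max_{1\le i\le N}|u_i-u_1|$, then, uniformly in $(u_0,t_0)$,*
$$|g(u;t_0)|\lesssim|u_2-u_1|^{K^*}\Delta^{K-K^*}+\Delta^{2K}+\Delta_0^J. \tag{10}$$

**Proof** Let $\mathcal E$ be the span of the coordinates of $u\mapsto q(u,t_0)$. Choosing $\Psi$ amounts to choosing $g(\cdot\,;t_0)\in\mathcal E^{\otimes N}$. By (A2), the vectors $q,\partial_uq,\dots,\partial_u^Kq$ form a basis. So for $y$ near $u_0$ and $0\le l\le K$, the space $\mathcal E$ contains a function $(u-y)^l+O(|u-y|^{K+1})$, depending smoothly on $(y,t_0)$.

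*The close pair.* Put $v_0=u_1-y$ and $v_1=u_2-u_1$. Every homogeneous polynomial in $u_1-y,u_2-y$ of degree at most $K$ in each variable is the lowest-order term of an element of $\mathcal E\otimes\mathcal E$. Start with an element whose lowest-order term is $v_1^{K^*}v_0^{K-K^*}$.

For $j=1,\dots,K$ in turn, we correct the terms of degree $K+j$. We may use the forms $v_0^j(v_0+v_1)^jP$, with $P$ any form of degree $K-j$. Since $(1+v_1)^j$ is an invertible power series, they can cancel all terms $v_1^iv_0^{K+j-i}$ with $i\le K-j$. We obtain
$$g_y=v_1^{K^*}v_0^{K-K^*}+R_y\in\mathcal E\otimes\mathcal E,$$
smooth in $(y,t_0)$, where the Taylor series of $R_y$ has no term $v_0^lv_1^i$ with $l+2i\le2K$. Differentiation in $y$ at fixed $u_1,u_2$ lowers $l+2i$ by at most one. Hence
$$\big|\partial_y^lR_y\big|_{y=u_1}\lesssim|v_1|^{(2K+1-l)_+/2}. \tag{11}$$

*The other neighbors.* They replace the unknown center $y$. Take $\omega\in\mathcal E$ with $\omega(u)=u-u_0+O(|u-u_0|^{K+1})$, and use $\xi=\omega(y)$ as a local coordinate. Let $P(\xi)$ be the Taylor polynomial of degree $J$ of $\xi\mapsto g_y$ at zero. Write $E_l$ for the average of all products of $l$ distinct arguments, and put $\xi_i=\omega(u_i)$. Replacing each $\xi^l$ in $P$ by $E_l(\xi_3,\dots,\xi_N)$ defines $g\in\mathcal E^{\otimes N}$. We have
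$$g=\sum_{l=0}^J\frac{P^{(l)}(\xi_1)}{l!}\,E_l(\xi_3-\xi_1,\dots,\xi_N-\xi_1),$$
because both sides are symmetric and multi-affine in $\xi_3,\dots,\xi_N$ and agree on the diagonal.

The factor $E_l$ is $O(\Delta^l)$, and $P^{(l)}(\xi_1)$ differs from $\partial_\xi^lg_y|_{y=u_1}$ by $O(\Delta_0^{J+1-l})$. By (11),
$$g=v_1^{K^*}\big(u_1-\bar u+O(\Delta^2)\big)^{K-K^*}+O\big((|v_1|^{1/2}+\Delta)^{2K+1}+\Delta_0^{J+1}\big),$$
where $\bar u$ is the mean of $u_3,\dots,u_N$. This proves (10).

It also shows that the Taylor series of $g$ at $(u_0,\dots,u_0)$ starts with $v_1^{K^*}(u_1-\bar u)^{K-K^*}$. By (3), $\partial_tg=c_K\sum_i\partial_{u_i}^Kg$ at that point. This equals $2K!\,c_K$ for even $K$ and $K!\,c_K$ for odd $K$. Divide by this number. All bounds are uniform by compactness. ∎

**Proof of Theorem 3.1** In a heavy cell with $M_A\ge1$, choose $(\widehat u_A,\widehat t_A)\in\Theta$ so that $q(\widehat u_A,\widehat t_A)$ is closest to the vector of observed frequencies. Let $\Phi_A(t)$ be the average of $\Psi_{\widehat u_A,t}$ over the groups. On $A$, let $\widehat\sigma$ be a minimizer of $|\Phi_A(t)|$ over $t\in[1/L,L]$ with $|t-\widehat t_A|\le a$. On all other cells put $\widehat\sigma=1$.

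The map $q$ is an injective immersion of a compact set, so its inverse is Lipschitz. By Hoeffding's inequality and (8), with probability $1-O(1/n)$,
$$|\widehat u_A-m(x)|+|\widehat t_A-\sigma(x)|=o(a)$$
for all these cells and all $x\in A$. We work on this event.

Let $D_A$ be the total variation distance between the empirical law of the groups' outcome vectors and its conditional mean given the covariates. The groups are disjoint and have finitely many outcomes, so $\mathbf E\{D_A|X_1,\dots,X_n\}\lesssim M_A^{-1/2}$.

The values $u_i$ of $m$ on a group satisfy $|u_2-u_1|\lesssim r^\alpha$ and $\Delta\lesssim\rho^\alpha w_A^{-\alpha/d}$. By (7) and (8), the right side of (10) is $\lesssim s_A$. Replacing the values of $\sigma$ by $\sigma_A$ costs $O(s)$. Hence, uniformly over the admissible $t$,
$$\Phi_A(t)=(\sigma_A-t)(1+O(a))+O(s_A+D_A).$$
The value $t=\sigma_A$ is admissible, so $|\widehat\sigma-\sigma_A|\lesssim s_A+D_A$ on $A$. Lemma 2.3, which also bounds the probability of $M_A=0$, completes the proof. ∎

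## 4 Partitioning Estimation under Right Censoring with Unknown Survival Functions

**Theorem 4.1** *There is an estimator $\widehat\sigma_\circ^2$, depending only on the data and on $\alpha,\beta,L,p$, such that for every continuous $F$, under (A1) and (A3),*
$$\mathbf E\int|\widehat\sigma_\circ^2-\sigma_\circ^2|\,d\mu\lesssim n^{-\theta_K},\qquad K=K(F,b).$$
*If $F$ is known, $\sigma^2$ itself can be estimated at this rate.*

The statistic must now be learned from the data. Fix $k\ge2$ and form groups of size $N=3$. Let $B$ be the first cell with the largest count, so that $w_B\ge1$.

*Weights.* Let $G_A$ be the Kaplan–Meier estimate of $G$ from the observations in a heavy cell $A$. For $X_i\in A$ put $W_i=\delta_i/\max\{G_A(T_i),1/L\}$. Attach to observation $i$ the signed measure with mass $W_i$ at $T_i$ and mass $1-W_i$ at $+\infty$. Let $\widehat P_A$ be the average over the groups of the product of their three measures.

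*Pilots.* Let $\widehat Q_A$ be the generalized inverse of $\widehat F_A(z)=n_A^{-1}\sum_{X_i\in A}W_i1_{\{T_i\le z\}}$. Put
$$\widehat m_A=\frac4p\int_{p/4}^{p/2}\widehat Q_A,\qquad\widehat\sigma_A=\frac4p\int_{p/2}^{3p/4}\widehat Q_A-\widehat m_A,\qquad\widehat b=\frac{\widehat Q_B(p-1/\log n)-\widehat m_B}{\widehat\sigma_B}-\frac1{\log n}.$$
Write $\widehat P_{A,t}\Phi=\int\Phi((y-\widehat m_A)/t)\,\widehat P_A(dy)$, with the standardization applied to each coordinate. Put $\widehat P_*=\widehat P_{B,\widehat\sigma_B}$.

*Kernel.* A *kernel* is a smooth $\Psi:\mathbb R^3\to\mathbb R$ for which there is a compact $I\subset(-\infty,\widehat b)$ such that $\partial_i\Psi(y)=0$ whenever $y_i\notin I$. Define
$$\|\Psi\|=\max_{1\le|\nu|\le J+3}\sup_y|\partial^\nu\Psi(y)|\prod_{i:\nu_i>0}(1+|y_i|)^3,\qquad\mathcal S\Psi=\sum_iy_i\partial_i\Psi .$$
Let $\nabla^\nu$ denote differentiation in the coordinates $(v_0,v_1,v_2)=(y_1,y_2-y_1,y_3-y_1)$. With $\mathbf a=(a_0,a_1,a_2):=(a,r^\alpha+s,\rho^\alpha+s)$, put
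$$V(\Psi)=1+\|\Psi\|+\frac1s\sum_{0<|\nu|<J}\mathbf a^\nu\,|\widehat P_*\nabla^\nu\Psi| .$$
Among the kernels with $\widehat P_*\mathcal S\Psi>1$, choose $\Psi$ with $V_k:=V(\Psi)$ at most twice the infimum. The choice is measurable if made from a countable dense family. Put $V_k=\infty$ if the construction fails.

*Estimate.* Let $\widehat t_A$ minimize $|\widehat P_{A,t}\Psi-\widehat P_*\Psi|$ over $|t-\widehat\sigma_A|\le a$. On $A$, let $\widehat\varrho_k$ be $(\widehat t_A/\widehat\sigma_B)^2$ truncated to $[L^{-4},L^4]$. Put $\widehat\varrho_k=1$ wherever this is undefined.

Let $k_{\max}$ be the least $k\ge2$ with $k\alpha\gamma\ge d$. Let $\widehat k$ be the largest $k\le k_{\max}$ with $V_k\le\log n$, or $2$ if there is none. Finally set
$$\widehat\sigma_\circ^2=\widehat\varrho_{\widehat k}\Big/\frac1n\sum_{i=1}^n\widehat\varrho_{\widehat k}(X_i).$$

For the analysis, transform $\varepsilon$ affinely so that the two pilot functionals, applied to $F^{-1}$, equal $0$ and $1$. This is possible because $F^{-1}$ is strictly increasing. It adds a multiple of $\sigma$ to $m$ and rescales $\sigma$, leaving $\sigma_\circ^2$ and the order unchanged. Within a cell we then have
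$$|m(x)-m(x')|\lesssim\|x-x'\|^\alpha+s,\qquad|\sigma(x)-\sigma_A|\lesssim s. \tag{12}$$
Let $P_A$ be the average over the groups of the conditional law of their three uncensored responses, given the covariates. Define $P_{A,t}$ and $P_*$ from $P_A$ as above.

**Lemma 4.2** *For heavy cells there are variables $D_A\ge0$, equal to one if $M_A=0$, whose conditional means given the counts are $\lesssim s_A$. There is also an event $\Omega_k$ of probability $1-O(1/n)$ on which the following hold.*

*(i) $D_B\lesssim s\sqrt{\log n}$ and $\widehat b=b+o(1)$.*

*(ii) $|\widehat m_A-m(x)|+|\widehat\sigma_A-\sigma(x)|=o(a)$ for heavy $A$ and $x\in A$.*

*(iii) If $M_A\ge1$ and $|t-\widehat\sigma_A|\le a$, then $|\widehat P_{A,t}\Phi-P_{A,t}\Phi|\lesssim\|\Psi\|D_A$ for every kernel $\Psi$, where $\Phi$ is $\mathcal S\Psi$ or $\nabla^\nu\Psi$ with $0\le|\nu|<J$.*

**Proof** Put $\tau_A=\sup_{x\in A}(m(x)+b\sigma(x))$. Then $G(\tau_A)\ge1/L$, and $\mathbf P\{Y>\tau_A|X\in A\}\ge(1-p)/2$ by continuity of $F$. The inequality of [2] states that, given the counts and with an absolute constant $c$,
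$$\mathbf P\Big\{\sqrt{n_A}\sup_z\mathbf P\{Y>z|X\in A\}\,|G_A(z)-G(z)|>x\Big\}\le2.5\,e^{-2x^2+cx}.$$
It controls the error of replacing $W_i$ by $\delta_i/G(T_i)$ when $T_i\le\tau_A$.

For $z\le\tau_A$, the variable $\delta_i1_{\{T_i\le z\}}/G(T_i)$ is at most $L$ and has conditional mean $\mathbf P\{Y_i\le z|X_i\}$. Let $D_A$ be the supremum of $|\widehat P_A-P_A|$ over the sets $\{y_i\le z_i,\ i\in S\}$, where $S\subset\{1,2,3\}$ and $z_i\le\tau_A$. These sets form a VC class, and the groups are conditionally independent. Symmetrization, the entropy bound and the bounded differences inequality therefore give
$$D_A\lesssim(1+x)(1+M_A)^{-1/2}$$
outside an event of conditional probability $O(e^{-x^2})$, for every $x\ge0$. Together with Lemma 2.3 and the Cauchy–Schwarz inequality, this gives the bound on the mean. Chernoff's bound gives $M_B\gtrsim s^{-2}$, and hence the bound on $D_B$.

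The same argument applies to single observations. With probability $1-O(1/n)$, in all heavy cells, $\widehat F_A$ is within $\eta_n=O(\sqrt{s\log n})$ of the average conditional distribution function $\bar F_A$ on $(-\infty,\tau_A]$. Since $\bar F_A(\tau_A)\ge p$,
$$\bar F_A^{-1}(u-\eta_n)\le\widehat Q_A(u)\le\bar F_A^{-1}(u+\eta_n)\qquad(p/4\le u\le p-\eta_n).$$
On $[p/8,p]$ we have $\bar F_A^{-1}=m(x)+\sigma(x)F^{-1}+O(h^\alpha+s)$. Integration gives (ii). Left continuity of $F^{-1}$ gives $b-o(1)\le\widehat b\le b-1/(2\log n)$. In particular $\widehat m_A+t\widehat b\le\tau_A$ for the values of $t$ in (iii).

Finally,
$$\Phi(y)=\sum_S(-1)^{|S|}\int1_{\{y_i\le z_i,\ i\in S\}}\,\partial_S\Phi(z_S,\infty)\,dz_S,$$
where $\partial_S=\prod_{i\in S}\partial_i$ and the coordinates outside $S$ are set to $+\infty$. For $S\ne\emptyset$, the function $\partial_S\Phi(\cdot,\infty)$ is supported below $\widehat b$ and has $L_1$ norm $\lesssim\|\Psi\|$. Both measures have total mass one, so (iii) follows. ∎

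We record two consequences, valid on $\Omega_k$ for every kernel. Put $\lambda=\sigma_B/\widehat\sigma_B=1+o(a)$ and $t_A=\sigma_A/\lambda$. Then $t_B=\widehat\sigma_B$ and $|t_A-\widehat\sigma_A|=o(a)$. Define
$$g(u)=\int\Psi(u+\lambda y)\,F^{\otimes3}(dy).$$
Each group in $A$ has a *shift vector* $u$, with coordinates $(m(X_i)-\widehat m_A)/t_A$. By (12) it lies in a box
$$\mathcal B_A:\qquad|v_0|\le a,\quad|v_1|\lesssim a_1,\quad|v_2|\lesssim\rho_A^\alpha+s .$$
Since $\rho_B\le\rho_A$, we have $\mathcal B_B\subset\mathcal B_A$.

The weights in $\|\Psi\|$ make the expectations of $\nabla^\nu\Psi$ and $\mathcal S\Psi$ Lipschitz in each location and scale, with constant $\lesssim\|\Psi\|$. Thus, for $|\nu|<J$ and $|t-\widehat\sigma_A|\le a$,
$$P_{A,t_A}\nabla^\nu\Psi=\big(\text{average of }\nabla^\nu g\text{ over the shift vectors of }A\big)+O(\|\Psi\|s), \tag{13}$$
$$P_{A,t}\,\mathcal S\Psi=\int\mathcal S\Psi\,dF^{\otimes3}+O(\|\Psi\|a). \tag{14}$$

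**Lemma 4.3** *If $k\le K$, then $V_k\lesssim1$ on $\Omega_k$.*

**Proof** Call $\psi$ a test function if $\psi'\in C_c^\infty(-\infty,b)$. We construct a fixed finite sum $\Psi_0$ of products of test functions with
$$\int\mathcal S\Psi_0\,dF^{\otimes3}=2,\qquad\int\Psi_0(u+y)\,F^{\otimes3}(dy)=P(u)+O(\|u\|^J).$$
Here $P=0$ if $K=\infty$, and $P$ is a multiple of $v_1^{K^*}v_2^{K-K^*}$ otherwise.

If $K=\infty$, the functional $\psi\mapsto\mathbf E\,\varepsilon\psi'(\varepsilon)$ is not a linear combination of the functionals $\mathbf E\psi^{(l)}(\varepsilon)$, $1\le l\le J$. So some $\psi$ gives the value $2$ to the former and $0$ to all the latter. Take $\Psi_0(y)=\psi(y_1)-\mathbf E\psi(\varepsilon)$.

If $K<\infty$, the functionals $\mathbf E\psi^{(l)}(\varepsilon)$, $l\ge1$, are independent by Lemma 2.2. So there are test functions with $\mathbf E\psi_l(\varepsilon+u)=u^l+O(|u|^{J+K})$ for $0\le l\le K$. Expand $P=(u_2-u_1)^{K^*}(u_3-u_1)^{K-K^*}$ and replace $u_i^l$ by $\psi_l(y_i)$. Applying (5) in each variable gives
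$$\int\mathcal S\Psi_0\,dF^{\otimes3}=c_K\sum_i\partial_i^KP .$$
This is $2K!\,c_K$ for even $K$ and $-K!\,c_K$ for odd $K$. Rescale $\Psi_0$.

Now $\Psi(y)=\Psi_0(y/\lambda)$ is a kernel of bounded norm, because $\widehat b\to b$ and $\lambda\to1$. By (14) and Lemma 4.2, $\widehat P_*\mathcal S\Psi=2+o(1)$. On $\mathcal B_B$ we have $\mathbf a^\nu|\nabla^\nu g|\lesssim s$. Indeed, the remainder contributes $O(a^J)$, and the contribution of $P$ is at most of order
$$a_1^{K^*}a_2^{K-K^*}\le a_1^{k^*}a_2^{k-k^*}\lesssim s .$$
For $\nu\ne0$ we have $\mathbf a^\nu\le a$. So (13) and Lemma 4.2 give $\mathbf a^\nu|\widehat P_*\nabla^\nu\Psi|\lesssim s+as\sqrt{\log n}\lesssim s$. ∎

**Proof of Theorem 4.1** Fix any $k\le k_{\max}$ and work on $\Omega_k\cap\{V_k\le\log n\}$, with the selected kernel. Let $A$ be heavy with $M_A\ge1$. We first show
$$\sup_{\mathcal B_A}g-\inf_{\mathcal B_A}g\lesssim V_ks_A. \tag{15}$$
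Let $\mathbf b=(b_0,b_1,b_2)$ be the side lengths of $\mathcal B_A$, let $e_i$ be the unit multi-indices, and put $H_\nu=\sup_{\mathcal B_A}|\nabla^\nu g|$. The left side of (15) is at most $\sum_ib_iH_{e_i}$. Comparing $\nabla^\nu g$ with its average over the shift vectors of $B$ gives
$$H_\nu\lesssim|\widehat P_*\nabla^\nu\Psi|+V_ks\sqrt{\log n}+\sum_ib_iH_{\nu+e_i}\qquad(0<|\nu|<J).$$
Iterate this until $|\nu|=J$ or $\nu_2=2k$. At those terminal indices, $H_\nu\lesssim V_k$ and $\mathbf a^\nu\lesssim s$ by (7) and (8). At the other indices,
$$\mathbf a^\nu\big(|\widehat P_*\nabla^\nu\Psi|+V_ks\sqrt{\log n}\big)\lesssim V_ks .$$
Every index encountered has $\nu_2\le2k\le d/\alpha$, so $\mathbf b^\nu\lesssim\mathbf a^\nu(1+1/w_A)$. This proves (15).

By (13), (15) and Lemma 4.2,
$$|\widehat P_{A,t_A}\Psi-\widehat P_*\Psi|\lesssim V_k(s_A+D_A+D_B).$$
By (14) and the constraint $\widehat P_*\mathcal S\Psi>1$, throughout the search interval
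$$-t\,\frac d{dt}P_{A,t}\Psi=P_{A,t}\,\mathcal S\Psi\ge1-O(V_k(a+D_B))\ge\tfrac12 .$$
Hence $|\widehat t_A-t_A|\lesssim V_k(s_A+D_A+D_B)$. Note that $t_A/\widehat\sigma_B=\sigma_A/\sigma_B$. By (9), the $L_1(\mu)$ distance between $\widehat\varrho_k$ and $\sigma^2/\sigma_B^2$ is therefore at most $V_k$ times a variable with mean $\lesssim s$.

Normalizing by the empirical mean adds an error $\lesssim\sum_A|n_A/n-\mu(A)|$. Its expectation is at most $(nh^d)^{-1/2}\le s$.

Now let $k_0=\min\{K,k_{\max}\}$. On $\bigcap_k\Omega_k$, Lemma 4.3 gives $V_{k_0}\lesssim1$, and so $\widehat k\ge k_0$. The loss is bounded, so the risk is
$$\lesssim n^{-1}+n^{-\theta_{k_0}}+\log n\sum_{k_0<k\le k_{\max}}n^{-\theta_k}.$$
When $k$ increases by one, the numerator and denominator of the second fraction in (2) increase by $(1,0)$ or by $(3,2\gamma)$. Thus $\theta_2<\dots<\theta_{k_{\max}}=1/\gamma$, and the risk is $\lesssim n^{-\theta_{k_0}}=n^{-\theta_K}$.

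If $F$ is known, so is its affine normalization. Add an artificial cell with $m=\widehat m_A=0$, $\sigma=\widehat\sigma_A=1$ and $\widehat P_A=F^{\otimes3}$. The same argument estimates $1/\sigma_B^2$ with error $\lesssim V_k(s+D_B)$. Truncate this estimate to its known range, divide $\widehat\varrho_{\widehat k}$ by it, and undo the normalization. ∎

## 5 Optimal Rates of Convergence

Let $R_n=\inf_{\widehat\sigma^2}\sup\mathbf E\int|\widehat\sigma^2-\sigma^2|\,d\mu$. Here $q$ or $(F,p)$ is fixed and known, and the supremum is over all $\mu,m,\sigma$, and $G$ where present, allowed by the assumptions.

**Theorem 5.1** *Assume (A1) and one of the following.*

*(a) Condition (A2) holds.*

*(b) Condition (A3) holds, $F$ is unimodal, and $K:=K(F,b)=K(F,b')<\infty$ for some $b'>b$.*

*(c) Condition (A3) holds, $K:=K(F,b)=\infty$, and $F$ has finite Fisher information for scale.*

*If $K$ is even or $\theta_K=1/\gamma$, then*
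$$R_n\asymp n^{-\theta_K}.$$
*Otherwise, for every $\eta>0$, with a constant depending on $\eta$,*
$$n^{-\theta_K-\eta}\lesssim R_n\lesssim n^{-\theta_K}.$$
*In cases (b) and (c) the same holds for the target $\sigma_\circ^2$.*

By Lemma 2.2(i), the requirement on $b'$ excludes at most one value of $p$ for a given $F$. We do not determine whether a subpolynomial factor is present for odd $K$. As in [15], the designs in the lower bound depend on $n$ and have bounded densities that vanish on part of the cube.

The proof moves the moments of a prior along a differential equation. The next lemma ensures that they remain moments. Consider a rooted tree with $\ell$ levels in which every vertex above the last level has countably many children. Attach a variable $\xi_Q$ to each vertex $Q$. Let $\mathcal V$ be the affine space of linear functionals $\Lambda$ on the polynomials of degree at most $J$ in these variables which are invariant under tree automorphisms and satisfy $\Lambda(1)=1$. Its coordinates are indexed by the finitely many orbits of nonconstant monomials.

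**Lemma 5.2** *The functionals given by invariant probability laws with all $|\xi_Q|\le1$ form a convex set with nonempty interior in $\mathcal V$.*

**Proof** Convexity is clear. We use induction on $\ell$. Give the root a fixed value $x\in[-1,1]$, and make its subtrees, if any, independent with a common invariant law. By induction the moment vector $y$ of that law can range over an open set.

An orbit is determined by the exponent of the root variable and by the multiset of orbits of the nonconstant factors from the subtrees. Distinct orbits therefore have distinct monomials in $(x,y)$ as their expectations. These satisfy no affine relation on an open set. So the convex set lies in no hyperplane. ∎

**Proof of Theorem 5.1** The upper bounds are Theorems 3.1 and 4.1. For the lower bounds, $(m,\sigma)$ will tend uniformly to $(0,1)$. The tuning parameters of Section 2 are not used here.

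*Step 1: a common form for (a) and (b).* We reduce both cases to observing $(X,Z)$, where $Z$ has a positive density $q(z;m(X),\sigma(X))$ satisfying (3) near $(0,1)$, and
$$|\partial_u^jq(z;u,t)|\lesssim R(z)^{N_j}q(z;u,t)\qquad(j\ge1). \tag{16}$$
Here the $N_j$ are constants, and each moment of $R(Z)\ge1$ is bounded uniformly for $(u,t)$ near $(0,1)$. In case (a), take $R=1$.

In case (b), fix $b<\tau_0<\tau<b'$ and let $C$ be uniform on $[\tau_0,\tau]$. Then (A3) holds for $(m,\sigma)$ near $(0,1)$, and the data can be generated from $X$ and $Z=\min\{Y,\tau\}$. Let $q$ be the density of $Z$ with respect to Lebesgue measure plus an atom at $\tau$. By (4) and (6), $F((z-u)/t)$ satisfies (3) with coefficients $c_lt^{l-1}$. Hence so does $q$. We take $R(z)=1+|z|$.

Being analytic and unimodal, $f$ is positive on $(-\infty,b')$ and nondecreasing near $-\infty$. For $y$ near $-\infty$ and fixed $\lambda\le1$, put $S_j=\lambda^j\sup_{[y-\lambda,y]}|f^{(j)}|$, so that $S_0=f(y)$. The interpolation inequality on an interval gives $S_j\lesssim S_0+S_{K-1}$ for $j<K$. Then (6) gives
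$$S_{K-1}\lesssim\lambda\big((1+|y|)S_0+S_{K-1}\big),$$
with a constant independent of $\lambda$. Taking $\lambda$ small yields $|f^{(j)}(y)|\lesssim(1+|y|)f(y)$ for $j<K$. Differentiating (6) gives polynomial bounds for all higher derivatives. Positivity handles bounded $y$ and the atom. This proves (16).

For the moments, apply (5) to $|y|^j$ times smooth cutoffs that have uniformly bounded derivatives and increase to one on a negative half-line. This bounds the $(j+1)$-th absolute moment of the left tail in terms of the $j$-th. So all of them are finite.

In both cases we may assume $c_K\equiv\pm1$. Indeed, replace $u$ by $\int_0^u|c_K(u',t)|^{-1/K}du'$. Its dependence on $t$ only adds a first-order term to (3), and (16) is preserved. The original location is a smooth function of the new one and of $t$, and it vanishes when the new one does.

*Step 2: reduction to testing.* Let $s_0\to0$, $h=s_0^{1/\beta}$ and $s=\kappa s_0$, where $\kappa>0$ is small. Take $\asymp h^{-d}$ cubes of side $h$, mutually at distance at least $h$, and arrange them in pairs $(A,A')$. The design will give them equal mass and total mass one. Put $\sigma=1$ on $A'$ and $\sigma=1+s\omega_A$ on $A$, with independent fair bits $\omega_A$. On each cube, $m$ will be drawn independently from a prior depending only on the value of $\sigma$ there. Hölder functions on the support of $\mu$ extend to $[0,1]^d$ with the same constant and bounds.

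Given an estimate, guess $\omega_A=1$ if its $\mu$-average on $A$ exceeds that on $A'$ by $s/2$. For either target the true difference is zero or at least $s$. So a wrong guess causes a loss of at least $\mu(A)s/2$ on $A\cup A'$.

Let $H_A$ be the Hellinger distance between the two mixture laws of the responses in $A$, given the covariates. If $\mathbf EH_A^2\le1/4$, every test of $\omega_A$ errs with probability at least $1/4$. Summing over the pairs then gives $R_n\gtrsim s$.

If $\theta_K=1/\gamma$, take $m=0$, $s_0=n^{-1/\gamma}$, and $\mu$ uniform on the cubes. In case (c) take $C=\infty$. The Fisher information for $t$ is bounded, by assumption or by (3) and (16). So $\mathbf EH_A^2\lesssim nh^ds^2=\kappa^2$, as required. From now on let $K\alpha\gamma<d$.

*Step 3: the design.* For even $K$ put $\ell=1$ and $\eta'=0$. For odd $K$ take a large even $\ell$ and $\eta'=1/\ell$. Set
$$\theta=\frac{K+K^*+\eta'}{(K^*+\eta')\gamma+d/\alpha}<\frac1\gamma,\qquad s_0=n^{-\theta},\qquad\zeta=\frac1{ns_0^\gamma},\qquad r_j=\Big(\frac{\zeta^{j/\ell}}n\Big)^{1/d}$$
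for $1\le j\le\ell$, and $r_0=h$. Then $\zeta$ is a negative power of $n$, and
$$nh^d\zeta=s_0^{-2},\qquad r_\ell^{K^*\alpha}r_1^{(K-K^*)\alpha}=s_0. \tag{17}$$

The cubes of Step 2 form level $0$. In each cube of level $j-1$ place $\lfloor r_{j-1}/2r_j\rfloor^d$ cubes of side $r_j$, mutually at distance at least $r_j$. They form the family $\mathcal Q_j$ of level $j$. Let $\mu$ be uniform on level $\ell$. Then $n\mu(Q)\asymp\zeta^{j/\ell}$ for $Q\in\mathcal Q_j$, $j\ge1$.

Put $a_j=\kappa'r_j^\alpha$. On a cube $Q\in\mathcal Q_\ell$ with ancestors $Q_1\supset\dots\supset Q_\ell=Q$, let the new location parameter equal
$$u_Q=\sum_{j=1}^\ell a_j\xi_{Q_j},\qquad|\xi_{Q_j}|\le1 .$$
Points first separated at level $j\ge1$ are at distance at least $r_j$, and their locations differ by $O(a_j)$. Also $|m|\lesssim a_1$ everywhere. So (A1) holds for a small fixed $\kappa'$.

Different cubes of level $1$ receive independent priors. Fix one such cube, and embed its descendants in the tree of Lemma 5.2. Call the cube *bad* if one of the following occurs in it:

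* two covariates share a cube of level $\ell$;
* for some $j$ with $\ell/2\le j<\ell$, two covariates share a cube of level $j$, and a third lies in their cube of level $\ell-j$.

Since $\zeta^{j/\ell}\zeta^{(\ell-j)/\ell}=\zeta$, the expected number of bad cubes in $A$ is $\lesssim nh^d\zeta=s_0^{-2}$. The probability that some cube of level $1$ contains more than $N_0$ covariates is $\lesssim n\zeta^{N_0/\ell}$. This is $o(1)$ for a large fixed $N_0$.

*Step 4: an operator on the latent variables.* For $Q\in\mathcal Q_j$ put $D_Q=a_j^{-1}\partial/\partial\xi_Q$. On functions of the locations $u_1,\dots,u_N$ of the observations in the cube, $D_Q$ acts as $\sum_{X_i\in Q}\partial_{u_i}$. We construct an invariant operator $\Pi$ with two properties:

* its coefficients, in terms of the $\partial/\partial\xi_Q$, are $O(1/s_0)$;
* it acts on such functions as $\sum_i\partial_{u_i}^K$ unless the cube is bad.

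For even $K$, take $\Pi=\sum_{Q\in\mathcal Q_\ell}D_Q^K$ and use (17). For odd $K$ that choice has coefficients which are too large. Put
$$\phi(z,y)=(z-y/2)^K+(y/2)^K,\qquad\chi(z,y)=z^K-\phi(z,y).$$
Then $\phi(0,y)=0$, and $\chi$ contains only monomials $z^ly^{K-l}$ with $1\le l\le K-1$. Define
$$\Pi=\sum_{Q\in\mathcal Q_{\ell/2}}D_Q^K+\sum_{j=\ell/2}^{\ell-1}\ \sum_{U\in\mathcal Q_{\ell-j}}\Bigg(\sum_{\substack{Q\in\mathcal Q_{j+1}\\Q\subset U}}\chi(D_Q,D_U)-\sum_{\substack{Q\in\mathcal Q_j\\Q\subset U}}\chi(D_Q,D_U)\Bigg).$$
In each term, the levels of the $K$ derivatives add up to $K\ell/2$, or to at most $(K-1)(j+1)+\ell-j$. Both are at most $(K-1)\ell+1$. So (17) gives the first property.

For the second, the parts $z^K$ of $\chi$ telescope with the first sum to $\sum_{Q\in\mathcal Q_\ell}D_Q^K$. This acts as $\sum_i\partial_{u_i}^K$. It remains to see that the parts $\phi$ cancel for each $j$ and $U$.

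If no two covariates in $U$ share a cube of level $j$, the two inner sums coincide. Otherwise $U$ contains exactly two covariates, because the cube is not bad. If they also share a cube of level $j+1$, the sums again coincide. If they do not, we use
$$\phi(z_1,z_1+z_2)+\phi(z_2,z_1+z_2)=\phi(z_1+z_2,z_1+z_2),$$
which holds because $K$ is odd. This proves the second property.

Now define
$$\mathcal A_t=c_K\Pi+\sum_{l=1}^{K-1}\sum_{Q\in\mathcal Q_\ell}c_l(u_Q,t)\,D_Q^l .$$
Its coefficients and their derivatives are $O(1/s_0)$, since $a_\ell^{K-1}\gtrsim s_0$. Let $\mathcal L_t(\xi)=\prod_{i\le N}q(z_i;u_i,t)$ be the likelihood of the cube. By (3),
$$\mathcal A_t\mathcal L_t=\partial_t\mathcal L_t\qquad\text{unless the cube is bad}. \tag{18}$$

*Step 5: the priors.* Fix $J$ with $a_1^J\le1/n$, and let $\mathcal T$ denote the Taylor polynomial of degree $J$ at $\xi=0$. Choose an interior point $\Lambda_1$ as in Lemma 5.2, independent of $n$. Solve the linear equation
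$$\frac d{dt}\Lambda_t=-\Lambda_t\circ\mathcal T\mathcal A_t,\qquad1\le t\le1+s .$$
Each term of $\mathcal A_t$ indexed by $Q$ contains $D_Q$, so only boundedly many terms act on a given monomial. Moreover $\mathcal A_t$ commutes with the tree automorphisms and annihilates constants. This is therefore an equation in $\mathcal V$ with coefficients $O(1/s_0)$.

By Gronwall's inequality, $\Lambda_t-\Lambda_1=O(\kappa)$. For small $\kappa$, each $\Lambda_t$ is the moment functional of a probability law $\pi_t$ with all $|\xi_Q|\le1$. We use $\pi_1$ where $\sigma=1$ and $\pi_{1+s}$ where $\sigma=1+s$.

*Step 6: the Hellinger distance.* Consider a cube of level $1$ with $N\le N_0$ observations, and put $p_t=\int\mathcal L_t\,d\pi_t$. Let $\Gamma=\{\max_iR(z_i)\le n^\upsilon\}$, with $\upsilon>0$ small. Its complement has probability $O(n^{-2})$ under all parameters considered. By (3) and (16), $\mathcal L_t(\xi)\asymp\mathcal L_1(0)$ on $\Gamma$.

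Put $W=\mathcal L_1(0)\prod_iR(z_i)^c$, with a large fixed $c$. On $\Gamma$, derivatives of $\mathcal L_t$ of order $j\le J+K$ in $\xi$ are $O(a_1^jW)$. Thus
$$p_t=\Lambda_t\mathcal T\mathcal L_t+O(a_1^{J+1}W).$$
Furthermore,
$$\frac d{dt}\Lambda_t\mathcal T\mathcal L_t=\Lambda_t\mathcal T(\partial_t-\mathcal A_t)\mathcal L_t+\Lambda_t\mathcal T\mathcal A_t(\mathcal L_t-\mathcal T\mathcal L_t).$$
By (18), the first term vanishes unless the cube is bad. It is $O(W)$ in every case, because each $D_Q$ acts as a sum of at most $N_0$ derivatives $\partial_{u_i}$. The second term involves only Taylor coefficients of $\mathcal L_t$ of degrees $J+1,\dots,J+K$. It is therefore $O(a_1^{J+1}W/s_0)$. Integrating in $t$,
$$|p_{1+s}-p_1|\lesssim\big(s1_{\{\text{bad}\}}+n^{-1}\big)W\qquad\text{on }\Gamma .$$

The integral of $W^2/\mathcal L_1(0)$ is bounded. So the squared Hellinger distance for this cube is $\lesssim s^21_{\{\text{bad}\}}+n^{-2}$, with a constant independent of $\kappa$. Summing over the at most $n$ occupied cubes in $A$ gives
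$$\mathbf EH_A^2\lesssim s^2s_0^{-2}+o(1)=\kappa^2+o(1).$$
For small $\kappa$, Step 2 yields $R_n\gtrsim n^{-\theta}$. For even $K$ we have $\theta=\theta_K$. For odd $K$, $\theta\to\theta_K$ as $\ell\to\infty$. ∎
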